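\documentclass[final,leqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\cond}{cond}

\title[Multilevel Schwarz with a rotating inertial subspace]{Lower bounds for multilevel Schwarz preconditioners for reaction-diffusion systems with a rotating inertial subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

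\begin{document}

\begin{abstract}
We study how far the robustness of multilevel nonoverlapping Schwarz preconditioners for singularly perturbed symmetric reaction-diffusion systems extends when the one-dimensional kernel of the reaction matrix varies smoothly in space. The discretization is the interior penalty method of degree $p$, with exact integration, on uniform meshes of a square or cube. For an analytic kernel, the stable decomposition bound $\mathcal O(H^2/h^2)$ is uniform in the perturbation parameter $\eps$ if and only if the kernel is spanned by a polynomial of degree at most $p$ in each variable. If polynomials follow the kernel to an exact finite order $k$, the worst constant is of order $\min\{(H/h)^{2k},h^{-2}\}$. The V-cycle with a fixed number of damped additive or symmetric multiplicative smoothing steps then has a smallest eigenvalue of exact order $\eps^{1/(k+1)}$ for $\eps\le h\le\eps^{1/(2k)}$. No stationary cycle of linear cost on these levels, with symmetric local smoothers and nondivergent inner iterations, converges uniformly. For $G$ groups with an exponential equilibrium, Hermite--Pad\'e approximation gives $k=p+1+\lfloor p/(G-1)\rfloor$.

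\smallskip
\noindent
65N55, 65N30, 65F08, 41A21
\end{abstract}

\maketitle

\section{Introduction}
This paper gives lower bounds, and upper bounds that match them, for two-level and multilevel Schwarz preconditioners applied to a system of reaction-diffusion equations with a large, singular reaction term. The kernel of the reaction matrix is called the inertial subspace. We are concerned with the case in which its direction changes from point to point.

Lucero Lorca and Kanschat \cite{LK} discretize such systems with the interior penalty discontinuous Galerkin (IP-DG) method and smooth by solving the full system on each cell. They state a stable decomposition with constant $\mathcal O(H^2/h^2)$ and a V-cycle estimate, both independent of the perturbation parameter $\eps$. Their reaction matrices are symmetric singular M-matrices with zero row sums, so the inertial subspace always contains a constant vector. In their last experiment the subspace differs between the quadrants of the domain, and the iteration counts remain flat. Since the cell solvers contain the whole reaction term, one may expect the position of the kernel to be irrelevant. We show that it is decisive. A rotating kernel appears when a penalized pointwise constraint is linearized at a nonconstant state. It also appears when the unknowns of a system from \cite{LK} are rescaled to have unit diffusion coefficients, see section \ref{sec:twogroups}.

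For pure diffusion, nonoverlapping Schwarz methods for IP-DG are analyzed in \cite{FK,DK}, and multigrid in \cite{GK} by the theory of noninherited forms \cite{BPX}. Scalar reaction terms are treated in \cite{KXZ} for coefficients that are constant on coarse cells and in \cite{GL} by Fourier analysis. In a scalar equation there is no direction that could rotate.

The general theory of nearly singular problems asks that the smoother decompose the discrete kernel and that the prolongation respect it \cite{Sch,LWXZ}. Recent work covers several penalties on a fixed mesh \cite{Bh} and bounds multigrid contraction factors from below for mixed elements in elasticity \cite{Kernels}. In our setting both requirements hold trivially, since the reaction term does not couple cells and the spaces are nested. The failure occurs in a joint limit of $h$ and $\eps$. It is caused by locking \cite{BS} of the coarse levels, and is an instance of the almost zero modes described by Brandt \cite{Br}. We are not aware of earlier estimates of its size for reaction-diffusion systems.

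We work on uniform meshes of the unit square or cube, with unit diffusion, exact integration, a penalty of at least the customary size, and a smooth one-dimensional kernel. All exponents are determined by the order $k\ge p+1$ to which one polynomial can follow the kernel on a cell. When this order is exact, in the sense of section \ref{sec:schwarz}, we prove the following.
\begin{enumerate}
\item The worst stable decomposition constant over $\eps$ is of order $\min\{(H/h)^{2k},h^{-2}\}$ (theorem \ref{thm:twolevel}).
\item For the V-cycle with a fixed number of damped additive or symmetric multiplicative Schwarz steps, the reciprocal of the smallest eigenvalue is of order
\[
\Lambda=\min\bigl\{H_\eps^{-2},(H_\eps/h)^{2k}\bigr\},\qquad H_\eps=\eps^{1/(2k+2)},
\]
for $\eps\le h\le H_\eps$. The condition number is at least of order $\Lambda$ for all $h\le H_\eps$, also without damping (theorem \ref{thm:vcycle}).
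\item With symmetric local smoothers and inner iterations that do not diverge, no choice of cycle indices and smoothing counts of linear total cost converges uniformly (corollary \ref{cor:work}).
\end{enumerate}
For analytic kernels, the bound $\mathcal O(H^2/h^2)$ survives exactly when the kernel is spanned by a polynomial from the local finite element space (theorem \ref{thm:dichotomy}). As an example, take bilinear elements and
\[
\Sig(x)=\frac12\begin{pmatrix}e^{2x_1}&-1\\-1&e^{-2x_1}\end{pmatrix}.
\]
The two-level additive method with $H=2h$ is uniformly well conditioned, but the V-cycle has condition number at least $ch^{-3/2}$ for $\eps=h^6$. This exponent is sharp in the limit of many smoothing steps (theorem \ref{thm:cond}). The row sums of this matrix are not zero, so our results mark the limit of those in \cite{LK} and do not contradict them.

Section \ref{sec:model} describes the problem and its discretization. Section \ref{sec:prec} contains the estimates for the preconditioners. In section \ref{sec:examples} we compute the order $k$ in examples and bound the largest eigenvalue for one family.

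\section{Model problem}\label{sec:model}
Let $\Omega=(0,1)^d$ with $d=2,3$, and let $0<\eps\le1$. For $G\ge2$ groups we consider
\begin{equation}\label{eq:pde}
-\Delta u+\frac1\eps\Sig u=S\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
The $G\times G$ matrix $\Sig(x)$ is symmetric, positive semidefinite and smooth on $\overline\Omega$. Its kernel is spanned by a smooth vector $\psi(x)\ne0$. Neither depends on $\eps$ or on the mesh. Let $\Pi(x)$ be the orthogonal projection onto $\psi(x)^\perp$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)^G$, and $\|\cdot\|_\kappa$ for the norm on a set $\kappa$. For a symmetric positive semidefinite operator $\mathcal X$ we put $\|v\|_{\mathcal X}^2=(\mathcal Xv,v)$. Eigenvalues $\lambda_j$ are numbered in increasing order. The constants $c$, $C$ and those hidden in $\lesssim$ and $\simeq$ may depend on $d$, $\Sig$, $\psi$, the polynomial degree, the penalty and the data of the assumptions below. They never depend on $\eps$, on the mesh levels, or on the numbers of smoothing steps and coarse iterations. By compactness,
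\begin{equation}\label{eq:r}
r(v):=(\Sig v,v)\simeq\|\Pi v\|^2 .
\end{equation}

Every $\psi$ with positive entries occurs for a symmetric singular M-matrix. With $\mathbf 1=(1,\dots,1)^\intercal$, take
\begin{equation}\label{eq:mmatrix}
\Sig=\Psi^{-1}\Sig_0\Psi^{-1},\qquad \Psi=\operatorname{diag}(\psi_1,\dots,\psi_G),\qquad \Sig_0=I-\tfrac1G\mathbf 1\mathbf 1^\intercal .
\end{equation}
Zero row sums correspond to $\psi$ parallel to $\mathbf 1$.

\subsection{Discrete problem}
The mesh $\mesh_\ell$, $\ell=0,\dots,L$, consists of squares or cubes $\kappa$ of side $h_\ell=2^{-\ell}$ with centers $x_\kappa$. We assume $L\ge1$ and write $h=h_L$. The space $V_\ell$ contains the functions that lie in $\mathbb Q_p^G$ on each cell, where $\mathbb Q_p$ denotes the polynomials of degree at most $p\ge1$ in each variable. The $L^2$-projection onto $V_\ell$ is $\cQ_\ell$.

On a face of $\kappa$ shared with $\kappa'$, let $[v]=v|_\kappa-v|_{\kappa'}$. On a boundary face, let $[v]=2v$. The IP-DG form is
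\begin{align*}
a_\ell(u,v)&=\sum_{\kappa\in\mesh_\ell}\Bigl(\int_\kappa\nabla u:\nabla v-\frac12\int_{\partial\kappa}\bigl(\partial_nu\cdot[v]+[u]\cdot\partial_nv\bigr)\Bigr)+j_\ell(u,v),\\
j_\ell(u,v)&=\frac{\delta}{2h_\ell}\sum_{\kappa\in\mesh_\ell}\int_{\partial\kappa}[u]\cdot[v].
\end{align*}
This is the usual symmetric form, with penalty $\delta/h_\ell$ on interior faces and $2\delta/h_\ell$ on the boundary. Throughout we assume $\delta\ge p(p+1)$. As in \cite{LK}, each level carries its own discretization of \eqref{eq:pde},
\[
\cA_\ell(u,v)=(\cA_\ell u,v)=a_\ell(u,v)+\frac1\eps(\Sig u,v),\qquad u,v\in V_\ell ,
\]
with all integrals exact.

The next lemma collects standard facts, compare \cite{FK}. The value of the constant in (b) will matter.

\begin{lem}\label{lem:dg}
Let $v\in V_\ell$.
\begin{enumerate}
\item[(a)] $\|v\|^2\lesssim a_\ell(v,v)\lesssim h_\ell^{-2}\|v\|^2$. If $v$ is supported in one cell and its face neighbors, then $a_\ell(v,v)\simeq h_\ell^{-2}\|v\|^2$.
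\item[(b)] If $v\in V_{\ell-1}$, then $a_\ell(v,v)=a_{\ell-1}(v,v)+j_{\ell-1}(v,v)\le3a_{\ell-1}(v,v)$.
\item[(c)] If $\bar v$ is the cellwise average of $v$ on $\mesh_i$, $i\le\ell$, then
\[
h_i^{-2}\|v-\bar v\|^2+a_i(\bar v,\bar v)\lesssim a_\ell(v,v).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For a univariate polynomial $q$ of degree less than $p$, the Legendre expansions of its even and odd parts give $q(0)^2+q(1)^2\le p(p+1)\int_0^1q^2$. Apply this, after scaling, to the normal derivatives. With $X^2=\sum_\kappa\|\nabla v\|_\kappa^2$ and $Y^2=j_\ell(v,v)$ we obtain
\[
|a_\ell(v,v)-X^2-Y^2|\le\sqrt2\,XY .
\]
Hence $a_\ell(v,v)\simeq X^2+Y^2$ and $a_\ell(v,v)\ge Y^2/2$. Refinement doubles the penalty term of a coarse function and leaves the other terms unchanged, which proves (b). The upper bound in (a) is the inverse inequality. The local lower bound follows by integrating along lines from the boundary of the support.

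Extend $v$ by odd reflections to the torus $\widetilde\Omega=(\mathbb R/2\mathbb Z)^d$. The boundary jumps become ordinary jumps. A segment of length $t$ parallel to an axis crosses at most $1+t/h_\ell$ faces. Adding up derivatives and jumps along such segments gives
\begin{equation}\label{eq:shift}
\|v(\cdot+y)-v\|_{\widetilde\Omega}^2\lesssim|y|\,(|y|+h_\ell)\,a_\ell(v,v).
\end{equation}
The extension has mean zero, so averaging over all $y$ completes (a). Averaging over $|y|_\infty\le h_i$ bounds $\|v-\bar v\|$. Finally,
\[
2^da_i(\bar v,\bar v)=\delta h_i^{-2}\sum_{n=1}^d\|\bar v(\cdot+h_ie_n)-\bar v\|^2_{\widetilde\Omega}.
\]
Cellwise averaging is a contraction that commutes with these shifts, so \eqref{eq:shift} gives (c).
\end{proof}

\section{Preconditioners}\label{sec:prec}
Our lower bounds compare two $L^2$ estimates. The operator $\cA_L$ has small eigenvalues, because a fine mesh can follow the inertial subspace. The preconditioner has small norm, because a coarse mesh cannot. If $\cM$ is symmetric and $\cM\le\beta\cI$, the min-max principle gives
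\begin{equation}\label{eq:minmax}
\lambda_j(\cM\cA_L)\le\beta\,\lambda_j(\cA_L).
\end{equation}

\subsection{Schwarz preconditioners}\label{sec:schwarz}
Let $\cD_\ell$ be the block diagonal part of $\cA_\ell$, with one block per cell. Applying $\cD_\ell^{-1}$ means solving all cell problems. By lemma \ref{lem:dg}(a),
\begin{equation}\label{eq:D}
\|v\|_{\cD_\ell}^2\simeq h_\ell^{-2}\|v\|^2+\eps^{-1}r(v),\qquad\cA_\ell\le2\cD_\ell .
\end{equation}
The second relation holds because multiplication by the checkerboard sign of the cells transforms $\cA_\ell$ into $2\cD_\ell-\cA_\ell$.

For a coarse level $\ell<L$ with $H=h_\ell$, the additive Schwarz operator and the best constant in the stable decomposition are
\[
\mathcal P_{\rm ad}=(\cD_L^{-1}+\cA_\ell^{-1}\cQ_\ell)\cA_L,\qquad
C_V=\max_{0\ne v\in V_L}\ \min_{w\in V_\ell}\frac{\|w\|_{\cA_\ell}^2+\|v-w\|_{\cD_L}^2}{\|v\|_{\cA_L}^2}.
\]
They are related by $C_V=1/\lambda_1(\mathcal P_{\rm ad})$, see \cite[\S2.3]{TW}. Two assumptions describe how well polynomials follow the inertial subspace.

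\begin{assumption}[Approximation of order $s$]\label{ass:approx}
For every $y\in\overline\Omega$ there is $q_y\in\mathbb Q_p^G$ such that
\[
|q_y(x)-\psi(y)|\le C|x-y|,\qquad|\Pi(x)q_y(x)|\le C|x-y|^s,\qquad x\in\overline\Omega .
\]
The value $s=\infty$ means $\Pi q_y=0$. In that case all terms containing $s$ are dropped.
\end{assumption}

\begin{assumption}[Rigidity of order $k$]\label{ass:rigid}
For all $\ell\ge0$, $\kappa\in\mesh_\ell$ and $q\in\mathbb Q_p^G$,
\[
\|\Pi q\|_\kappa\ge c\,h_\ell^k\|q\|_\kappa .
\]
\end{assumption}

The Taylor polynomials of $\psi$ show that assumption \ref{ass:approx} always holds with $s=p+1$. Hence assumption \ref{ass:rigid} forces $k\ge p+1$. We say that the inertial subspace has \emph{exact order} $k$ if both assumptions hold with $s=k<\infty$. The order can exceed $p+1$, because $q_y$ has to match only the direction of $\psi$.

\begin{thm}\label{thm:twolevel}
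If the inertial subspace has exact order $k$, then
\[
\sup_{0<\eps\le1}C_V\simeq\min\bigl\{(H/h)^{2k},\,h^{-2}\bigr\},
\]
and this order is attained at $\eps=h^{2k}$. For $H=2h$, the condition number of $\mathcal P_{\rm ad}$ is bounded uniformly in $h$ and $\eps$.
\end{thm}

The proof is given at the end of the next section.

\subsection{Application to the discrete problem}
Under assumption \ref{ass:rigid}, equation \eqref{eq:r} and lemma \ref{lem:dg}(a) give
\begin{equation}\label{eq:lock}
\lambda_1(\cA_\ell)\gtrsim1+h_\ell^{2k}/\eps .
\end{equation}
Thus level $\ell$ sees an absorption of size $h_\ell^{2k}/\eps$ that the continuous problem does not have. The following lemma is the converse estimate.

\begin{lem}\label{lem:test}
Under assumption \ref{ass:approx}, $\lambda_j(\cA_L)\lesssim j^{2/d}+h^{2s}/\eps$ for $1\le j\le h^{-d}$.
\end{lem}

\begin{proof}
For a scalar function $\phi$ that is constant on each $\kappa\in\mesh_L$, define $v\in V_L$ by $v|_\kappa=\phi_\kappa q_{x_\kappa}$. Since $q_{x_\kappa}(x_\kappa)=\psi(x_\kappa)$, equivalence of norms on $\mathbb Q_p^G$ gives $\|v\|\gtrsim\|\phi\|$. Moreover $r(v)\lesssim h^{2s}\|\phi\|^2$.

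The function $v$ differs by $\mathcal O(h|\phi_\kappa|)$ from the piecewise constant function $\phi_\kappa\psi(x_\kappa)$, whose jumps are $\mathcal O(|[\phi]|+h|\phi_\kappa|)$. With the inverse inequality we get $a_L(v,v)\lesssim a_L(\phi,\phi)+\|\phi\|^2$.

On piecewise constants, $a_L$ is $\delta$ times the cell-centered difference Laplacian. Its eigenvalues are $4\delta h^{-2}\sum_i\sin^2(\pi\nu_ih/2)\le\delta\pi^2|\nu|^2$ for $\nu\in\{1,\dots,1/h\}^d$. The min-max principle finishes the proof.
\end{proof}

In \cite{FK,LK} the coarse component of the decomposition is the cellwise average. On levels with $h_\ell^2>\eps$ we replace it by a multiple of $q_{x_\kappa}$.

\begin{lem}\label{lem:approx}
Under assumption \ref{ass:approx}, for every $v\in V_L$ there are $w_\ell\in V_\ell$, $0\le\ell\le L$, with $w_L=v$ and
\[
h_\ell^{-2}\|v-w_\ell\|^2\lesssim\|v\|_{\cA_L}^2,\qquad
\|w_\ell\|_{\cA_\ell}^2\lesssim\|v\|_{\cA_L}^2+\frac{h_\ell^{2s}}\eps\|v\|^2 .
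\]
\end{lem}

\begin{proof}
Let $\ell<L$, and let $\bar v$ be the cellwise average on $\mesh_\ell$. If $h_\ell^2\le\eps$, take $w_\ell=\bar v$. Both bounds follow from lemma \ref{lem:dg}(c), since
\[
r(\bar v)\lesssim r(v)+\|v-\bar v\|^2\lesssim r(v)+\eps\,a_L(v,v).
\]

If $h_\ell^2>\eps$, write $\bar v=c_\kappa\psi(x_\kappa)+\Pi(x_\kappa)\bar v$ on $\kappa\in\mesh_\ell$ and put $w_\ell|_\kappa=c_\kappa q_{x_\kappa}$. We have $\|c_\kappa\|_\kappa\lesssim\|v\|_\kappa$, so $r(w_\ell)\lesssim h_\ell^{2s}\|v\|^2$. Furthermore,
\[
\|w_\ell-\bar v\|_\kappa\le Ch_\ell\|v\|_\kappa+\|\Pi(x_\kappa)v\|_\kappa\lesssim h_\ell\|v\|_\kappa+\|\Pi v\|_\kappa .
\]
Hence $h_\ell^{-2}\|w_\ell-\bar v\|^2\lesssim\|v\|^2+\eps^{-1}r(v)\lesssim\|v\|_{\cA_L}^2$. Lemma \ref{lem:dg}(c) and the inverse inequality for $w_\ell-\bar v$ now bound $\|v-w_\ell\|$ and $a_\ell(w_\ell,w_\ell)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:twolevel}]
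We keep $s$ and $k$ separate for later use. By \eqref{eq:D} and \eqref{eq:lock}, $\cD_L^{-1}+\cA_\ell^{-1}\cQ_\ell\le C(h^2+\eps H^{-2k})\cI$. Then \eqref{eq:minmax} and lemma \ref{lem:test} give
\begin{equation}\label{eq:CVlow}
1/C_V\lesssim(h^2+\eps H^{-2k})(1+h^{2s}/\eps).
\end{equation}
For $s=k$ and $\eps=h^{2k}$ this is the lower bound.

The choice $w=0$ gives $C_V\lesssim h^{-2}$. The choice $w=w_\ell$ from lemma \ref{lem:approx}, together with \eqref{eq:D}, gives
\begin{equation}\label{eq:CVup}
C_V\lesssim\frac{H^2}{h^2}+\frac{H^{2s}}{\eps\,\lambda_1(\cA_L)} .
\end{equation}
For $s=k$ this is $\mathcal O((H/h)^{2k})$ by \eqref{eq:lock}. If $H=2h$, then \eqref{eq:D} and lemma \ref{lem:dg}(b) give $\lambda_{\max}(\mathcal P_{\rm ad})\le2+3$.
\end{proof}

\subsection{Multigrid preconditioners}
Let $\cB_\ell$ be a smoother on $V_\ell$ and $\cK_\ell=\cI-\cB_\ell\cA_\ell$. Set $\cM_0=\cA_0^{-1}$. On level $\ell\ge1$, the cycle $\cM_\ell$ performs $m_\ell\ge1$ smoothing steps, then $\gamma_\ell\ge1$ iterations with $\cM_{\ell-1}$ for the coarse residual equation, and then $m_\ell$ more smoothing steps. That is,
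\begin{align*}
\cI-\cM_\ell\cA_\ell&=\cK_\ell^{m_\ell}\bigl(\cI-\widetilde\cM_{\ell-1}\cQ_{\ell-1}\cA_\ell\bigr)\cK_\ell^{m_\ell},\\
\widetilde\cM_{\ell-1}&=\bigl(\cI-(\cI-\cM_{\ell-1}\cA_{\ell-1})^{\gamma_\ell}\bigr)\cA_{\ell-1}^{-1}.
\end{align*}
By the \emph{V-cycle} we mean $\gamma_\ell=1$ and $m_\ell=m$, as in \cite{LK}. We call a cycle \emph{admissible} if it never repeats a divergent iteration, that is, if $\|\cI-\cM_{\ell-1}\cA_{\ell-1}\|_{\cA_{\ell-1}}\le1$ whenever $\gamma_\ell>1$. The V-cycle is always admissible.

Level $\ell$ is visited $n_\ell=\gamma_{\ell+1}\cdots\gamma_L$ times. With $m_0=1$, the cost of a cycle in units of fine-level sweeps is of order
\[
W=\sum_{\ell=0}^Ln_\ell m_\ell(h/h_\ell)^d .
\]

\begin{assumption}[Local smoother]\label{ass:local}
The operators $\cB_\ell$ are symmetric, with $0\le\cB_\ell\le2\cA_\ell^{-1}$ and $\cB_\ell\le Ch_\ell^2\,\cI$.
\end{assumption}

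\begin{assumption}[Smoothing property]\label{ass:smooth}
There is $\vartheta\in[1,2)$ with $c\,\cD_\ell^{-1}\le\cB_\ell\le\vartheta\cA_\ell^{-1}$.
\end{assumption}

Assumption \ref{ass:local} is in force for the rest of the paper. Assumption \ref{ass:smooth} is used only where stated.

Put $\cR_\ell=(\cI-\cK_\ell^{2m_\ell})\cA_\ell^{-1}\ge0$ and $\cR_0=\cA_0^{-1}=\cD_0^{-1}$. For $f\in V_\ell$, let $f'=(\cI-\cA_\ell\cB_\ell)^{m_\ell}f$ be the residual after presmoothing. The definition of the cycle gives
\begin{equation}\label{eq:rec}
\begin{aligned}
(\cM_\ell f,f)&=\|f\|_{\cR_\ell}^2+(\widetilde\cM_{\ell-1}\cQ_{\ell-1}f',\cQ_{\ell-1}f'),\\
\|f\|_{\cR_\ell}^2&=\|f\|_{\cA_\ell^{-1}}^2-\|f'\|_{\cA_\ell^{-1}}^2 .
\end{aligned}
\end{equation}
Let $\alpha_\ell=\max\{1,\lambda_{\max}(\cM_\ell\cA_\ell)\}$. We have $0\le1-(1-t)^\gamma\le\min\{\gamma t,\max\{1,t\}\}$ for $t\in[0,2]$, and for all $t\ge0$ if $\gamma=1$. By induction, every admissible cycle therefore satisfies
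\begin{equation}\label{eq:inner}
\cM_\ell\ge\cR_\ell,\qquad0\le\widetilde\cM_{\ell-1}\le\gamma_\ell\cM_{\ell-1},\qquad\widetilde\cM_{\ell-1}\le\alpha_{\ell-1}\cA_{\ell-1}^{-1}.
\end{equation}

Under assumption \ref{ass:smooth}, the eigenvalues $t$ of $\cK_\ell$ lie in $[1-\vartheta,1)$. There $1-t^{2m}\ge(2-\vartheta)(1-t)$ and $(1-t^m)^2/(1-t^{2m})\le2/(2-\vartheta)$. Hence
\begin{equation}\label{eq:R}
\|w\|_{\cR_\ell^{-1}}\lesssim\|w\|_{\cD_\ell},\qquad\|(\cI-\cK_\ell^{m_\ell})w\|_{\cR_\ell^{-1}}\lesssim\|w\|_{\cA_\ell}.
\end{equation}

The additive Schwarz smoother is $\cB_\ell=\theta\cD_\ell^{-1}$ with fixed $0<\theta\le1$. The symmetric multiplicative smoother is a forward and a backward sweep over the cells, in any order.

\begin{lem}\label{lem:smoothers}
Both Schwarz smoothers satisfy assumption \ref{ass:local}. Except for $\theta=1$, they also satisfy assumption \ref{ass:smooth}. For an admissible cycle, $\lambda_{\max}(\cM_L\cA_L)\gtrsim1$ holds under assumption \ref{ass:smooth} and also for $\theta=1$.
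\end{lem}

\begin{proof}
We omit the level index. For the additive smoother, the assumptions follow from \eqref{eq:D}. For the multiplicative one, write $\cA=\cT+\cD+\cT^\intercal$ with $\cT$ strictly block triangular. Then
\[
\cB^{-1}=(\cD+\cT)\cD^{-1}(\cD+\cT^\intercal)=\cA+\cT\cD^{-1}\cT^\intercal\ge\cA .
\]
From $((\cD+\cT^\intercal)v,v)\ge\frac12\|v\|_\cD^2$ we get $\cB^{-1}\ge\frac14\cD$. Each block row and column of $\cD^{-1/2}\cT\cD^{-1/2}$ has at most $2d$ nonzero blocks, of norm at most one. So $\cB^{-1}\le(1+2d)^2\cD$.

Under assumption \ref{ass:smooth}, \eqref{eq:inner} and \eqref{eq:R} give $\cM\ge c\cD^{-1}$, and $\lambda_{\max}(\cD^{-1}\cA)\ge1$. For $\theta=1$ we use $\cM\ge(\cI-\cK^2)\cA^{-1}$. If $v$ is supported in one cell, then $\cK v$ is supported in its face neighbors, no two of which share a face. With lemma \ref{lem:dg}(a),
\[
\|v\|_\cD^2-\|\cK v\|_\cD^2=\|v+\cK v\|_\cA^2\gtrsim\|v+\cK v\|_\cD^2\ge\|v\|_\cD^2 .
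\]
Since $\cK$ is self-adjoint in the $\cD$ inner product, $\lambda_{\max}(\cI-\cK^2)\gtrsim1$.
\end{proof}

The absorption in \eqref{eq:lock} equals $h_\ell^{-2}$ at the mesh size
\[
H_\eps=\eps^{1/(2k+2)} .
\]
The next theorem shows that the levels coarser than $H_\eps$, taken together, contribute no more than a smoothing step at that mesh size.

\begin{thm}\label{thm:cycles}
Let assumptions \ref{ass:approx}, \ref{ass:rigid} and \ref{ass:local} hold, let $h\le H_\eps$, and let the cycle be admissible. With $N=\max\{n_\ell m_\ell:h_\ell\le H_\eps\}$,
\[
\lambda_j(\cM_L\cA_L)\lesssim N\,\eps^{1/(k+1)}\bigl(j^{2/d}+h^{2s}/\eps\bigr),\qquad1\le j\le h^{-d}.
\]
\end{thm}

\begin{proof}
Let $\beta_\ell^2$ be the $L^2$ operator norm of $\cM_\ell$. By \eqref{eq:minmax} and lemma \ref{lem:test}, it suffices to show $\beta_L^2\lesssim NH_\eps^2$. Let $i\le L$ be the level with $H_\eps/2<h_i\le H_\eps$.

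We first bound $\alpha_\ell$. For $w\in V_{\ell-1}$ we have $j_{\ell-1}(w,w)\lesssim h_\ell^{-2}\|w\|^2$. Lemma \ref{lem:dg}(b) and \eqref{eq:lock} thus give
\[
\|w\|_{\cA_\ell}^2\le\omega_\ell\|w\|_{\cA_{\ell-1}}^2,\qquad\omega_\ell=\min\bigl\{3,\,1+C(H_\eps/h_\ell)^{2k+2}\bigr\}.
\]
By duality and \eqref{eq:inner},
\begin{equation}\label{eq:dual}
\|\cQ_{\ell-1}g\|_{\widetilde\cM_{\ell-1}}^2\le\omega_\ell\alpha_{\ell-1}\|g\|_{\cA_\ell^{-1}}^2,\qquad g\in V_\ell .
\end{equation}
Inserting this in \eqref{eq:rec} yields $\alpha_\ell\le\omega_\ell\alpha_{\ell-1}$. The numbers $\omega_\ell-1$, $\ell\le i$, are dominated by a geometric series with bounded sum. Therefore
\begin{equation}\label{eq:alpha}
\alpha_\ell\lesssim3^{\ell-i}\quad(\ell\ge i),\qquad\beta_i^2\le\frac{\alpha_i}{\lambda_1(\cA_i)}\lesssim\frac{\eps}{h_i^{2k}}\lesssim H_\eps^2 .
\end{equation}

Next let $\ell>i$ and $f\in V_\ell$. For $t\in[0,2]$, both $1-(1-t)^{2m}$ and $(1-(1-t)^m)^2$ are at most $2mt$. Expanding $f$ in eigenvectors of $\cA_\ell\cB_\ell$, we find
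\[
\|f\|_{\cR_\ell}^2+\|f-f'\|_{\cA_\ell^{-1}}^2\le4m_\ell(\cB_\ell f,f)\lesssim m_\ell h_\ell^2\|f\|^2 .
\]
In \eqref{eq:rec} write $f'=f-(f-f')$. Estimate the first part by $\widetilde\cM_{\ell-1}\le\gamma_\ell\cM_{\ell-1}$ and the second by \eqref{eq:dual}. The triangle inequality gives
\[
\beta_\ell\le\gamma_\ell^{1/2}\beta_{\ell-1}+C(\alpha_{\ell-1}m_\ell)^{1/2}h_\ell .
\]
Multiply by $n_\ell^{1/2}$, use $n_{\ell-1}=\gamma_\ell n_\ell$, and sum over $\ell$. By \eqref{eq:alpha},
\[
\beta_L\le n_i^{1/2}\beta_i+C\sum_{\ell>i}(n_\ell m_\ell\alpha_{\ell-1})^{1/2}h_\ell
\lesssim N^{1/2}H_\eps\sum_{\ell\ge i}\Bigl(\frac{\sqrt3}2\Bigr)^{\ell-i}.
\]
The series converges, since the possible growth of the energy by a factor $3$ per level is slower than the decay of $h_\ell^2$.
\end{proof}

The dependence on $j$ shows that removing a fixed number of eigenvalues does not improve the order. Additional work on coarse levels does not restore robustness either.

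\begin{cor}\label{cor:work}
Let the inertial subspace have exact order $k$, let $\eps=h^{2k}$, and let assumption \ref{ass:local} hold. Every admissible cycle satisfies
\[
\|\cI-\cM_L\cA_L\|_{\cA_L}\ge1-\lambda_1(\cM_L\cA_L)\ge1-CW\,h^{(2k-d)/(k+1)} .
\]
Since $2k\ge4>d$, no family of admissible cycles with bounded $W$ converges uniformly in $h$ and $\eps$.
\end{cor}

\begin{proof}
Apply theorem \ref{thm:cycles} with $H_\eps=h^{k/(k+1)}$ and $N\le W(H_\eps/h)^d$.
\end{proof}

We now show that theorem \ref{thm:cycles} is sharp for the smallest eigenvalue of the V-cycle. The telescoping argument is familiar from the theory of subspace corrections \cite{XZ}.

\begin{lem}\label{lem:lower}
Under assumptions \ref{ass:approx}, \ref{ass:local} and \ref{ass:smooth}, the V-cycle satisfies, for every $0\le i\le L$,
\[
\frac1{\lambda_1(\cM_L\cA_L)}\lesssim L-i+1+\frac{h_i^{-2}+h_i^{2s}/\eps}{\lambda_1(\cA_L)} .
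\]
\end{lem}

\begin{proof}
Given $v\in V_L$, put $f_L=\cA_Lv$ and $f_{\ell-1}=\cQ_{\ell-1}f_\ell'$. By \eqref{eq:rec},
\[
\cA_L(\cM_L\cA_Lv,v)=\sum_{\ell=0}^L\|f_\ell\|_{\cR_\ell}^2 .
\]
Take $w_\ell$ from lemma \ref{lem:approx}, and set $z_i=w_i$ and $z_\ell=w_\ell-\cK_\ell^mw_{\ell-1}$ for $\ell>i$. Since $(f_\ell,\cK_\ell^mw_{\ell-1})=(f_{\ell-1},w_{\ell-1})$, we have
\begin{equation}\label{eq:tele}
\|v\|_{\cA_L}^4=\Bigl(\sum_{\ell=i}^L(f_\ell,z_\ell)\Bigr)^2\le\cA_L(\cM_L\cA_Lv,v)\sum_{\ell=i}^L\|z_\ell\|_{\cR_\ell^{-1}}^2 .
\end{equation}
For $\ell>i$, equations \eqref{eq:R} and \eqref{eq:D} and lemmas \ref{lem:dg}(b) and \ref{lem:approx} give
\[
\|z_\ell\|_{\cR_\ell^{-1}}^2\lesssim\|w_\ell-w_{\ell-1}\|_{\cD_\ell}^2+\|w_{\ell-1}\|_{\cA_\ell}^2\lesssim\|v\|_{\cA_L}^2+\frac{h_\ell^{2s}}\eps\|v\|^2 .
\]
For $\ell=i$ we estimate $\|w_i\|_{\cD_i}^2$ and obtain the same bound with the additional term $h_i^{-2}\|v\|^2$. Sum over $\ell$, use $\lambda_1(\cA_L)\|v\|^2\le\|v\|_{\cA_L}^2$, and insert the result in \eqref{eq:tele}.
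\end{proof}

\begin{thm}\label{thm:vcycle}
Let the inertial subspace have exact order $k$, let $h\le H_\eps$, and put
\[
\Lambda=\min\bigl\{\eps^{-1/(k+1)},\,(H_\eps/h)^{2k}\bigr\}.
\]
For the V-cycle with either Schwarz smoother, including $\theta=1$,
\[
\cond(\cM_L\cA_L)\gtrsim\Lambda/m,\qquad\|\cI-\cM_L\cA_L\|_{\cA_L}\ge1-Cm/\Lambda .
\]
If $h\ge\eps$, then for all smoothers satisfying assumptions \ref{ass:local} and \ref{ass:smooth},
\[
1/\Lambda\lesssim\lambda_1(\cM_L\cA_L)\lesssim m/\Lambda .
\]
\end{thm}

\begin{proof}
We have $\Lambda\simeq H_\eps^{-2}/(1+h^{2k}/\eps)$. Theorem \ref{thm:cycles} with $N\le m$ gives $\lambda_1(\cM_L\cA_L)\lesssim m/\Lambda$. Together with lemma \ref{lem:smoothers} this proves the first statement.

For the remaining bound, apply lemma \ref{lem:lower} with $H_\eps/2<h_i\le H_\eps$. By \eqref{eq:lock}, the fraction is $\mathcal O(\Lambda)$. The term $L-i+1$ is $\mathcal O(H_\eps/h)$, and it is $\mathcal O(1+|\log\eps|)$ because $h\ge\eps$. Hence it is $\mathcal O(\Lambda)$ as well.
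\end{proof}

For $h\ge H_\eps$, equations \eqref{eq:D} and \eqref{eq:lock} give $\cA_L\simeq\cD_L$, so the cell solvers alone are optimal. Under further refinement $\Lambda$ grows by the factor $4^k$ per level until $h=\eps^{1/(2k)}$. It then stays at $\eps^{-1/(k+1)}$, so the lower bound on the condition number persists on arbitrarily accurate meshes. For fixed $h$, the largest value is $\Lambda=h^{-2k/(k+1)}$, reached at $\eps=h^{2k}$.

\section{Examples}\label{sec:examples}
Rigidity can be checked on Taylor coefficients.

\begin{lem}\label{lem:jets}
Each of the following conditions implies assumption \ref{ass:rigid}.
\begin{enumerate}
\item[(i)] For every $y\in\overline\Omega$, the only $q\in\mathbb Q_p^G$ with $\Pi(x)q(x)=\mathcal O(|x-y|^{k+1})$ is $q=0$.
\item[(ii)] For every $y\in\overline\Omega$, the only vector $q$ of univariate polynomials of degree at most $p$ with $\Pi(y+te_1)q(t)=\mathcal O(t^{k+1})$ is $q=0$.
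\end{enumerate}
\end{lem}

\begin{proof}
Fix a norm $|q|$ on $\mathbb Q_p^G$. Under (i), the linear map that sends $q$ to the Taylor coefficients of $\Pi q$ at $y$ up to order $k$ is injective. It depends continuously on $y$, so it is bounded below uniformly on $\overline\Omega$. Taylor expansion at $x_\kappa$ and scaling give
\[
\|\Pi q\|_\kappa\ge(c-Ch_\ell)\,h_\ell^{k+d/2}|q|,\qquad\|q\|_\kappa\lesssim h_\ell^{d/2}|q| .
\]
This proves the assumption for small cells. The finitely many larger cells are unions of small ones. Under (ii), the same argument applies on each segment of $\kappa$ parallel to $e_1$, and we integrate over the other variables.
\end{proof}

\subsection{Analytic inertial subspaces}
We first identify the analytic kernels to which the stable decomposition of \cite{LK} extends.

\begin{thm}\label{thm:dichotomy}
Let $\psi$ be real analytic near $\overline\Omega$, and let $\cM_L$ be the V-cycle with smoothers satisfying assumptions \ref{ass:local} and \ref{ass:smooth}.
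\begin{enumerate}
\item[(a)] If $\Pi q\equiv0$ for some nonzero $q\in\mathbb Q_p^G$, then the inertial subspace is spanned everywhere by one such polynomial. For all $\eps$, $h$ and $H$,
\[
C_V\lesssim H^2/h^2,\qquad\lambda_1(\cM_L\cA_L)\gtrsim1/(L+1).
\]
\item[(b)] Otherwise there is $k<\infty$ such that
\begin{alignat*}{2}
\lambda_1(\cM_L\cA_L)&\lesssim m\,\eps^{1/(k+1)}&\quad&\text{if }h^{2p+2}\le\eps,\\
C_V&\gtrsim h^{-2}&&\text{if }h^{2p+2}=\eps\text{ and }h^p\le H^k .
\end{alignat*}
In particular, $C_V\,h^2/H^2$ is unbounded.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Divide $q$ by the greatest common divisor of its components. It remains in $\mathbb Q_p^G$, and $q=\phi\psi$ with $\phi$ analytic. If $\phi$ vanished at a point of $\overline\Omega$, the components of $q$ would vanish on a germ of a complex hypersurface. This is impossible, because the common zeros in $\mathbb C^d$ of coprime polynomials have codimension at least two. So assumption \ref{ass:approx} holds with $s=\infty$ and $q_y=q/\phi(y)$. Now apply \eqref{eq:CVup}, which did not use rigidity, and lemma \ref{lem:lower} with $i=0$.

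(b) For fixed $y$, the spaces $\{q\in\mathbb Q_p^G:\Pi q=\mathcal O(|x-y|^{k+1})\}$ decrease with $k$. By analyticity their intersection is zero, so one of them is zero. This property is open in $y$. By compactness, condition (i) of lemma \ref{lem:jets} holds for some $k\ge p+1$. Apply theorem \ref{thm:cycles} and \eqref{eq:CVlow} with $s=p+1$. The last statement follows by letting $H\to0$ with $h^p\le H^k$.
\end{proof}

\subsection{2 groups}\label{sec:twogroups}
Let $p=1$ and $\psi=(1,f)^\intercal$, so that $|\Pi q|\simeq|q_2-fq_1|$.

\begin{lem}\label{lem:two}
If $\partial_1f,\dots,\partial_df$ and $3(\partial_1^2f)^2-2\,\partial_1f\,\partial_1^3f$ have no zeros in $\overline\Omega$, the exact order is $k=3$.
\end{lem}

\begin{proof}
Take
\[
q_1=1-\sum_i\frac{\partial_i^2f(y)}{2\partial_if(y)}(x_i-y_i).
\]
The quadratic Taylor polynomial $q_2$ of $fq_1$ at $y$ contains no squares $(x_i-y_i)^2$, so it lies in $\mathbb Q_1$. This is assumption \ref{ass:approx} with $s=3$.

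On the line $y+te_1$, the relation $q_2-fq_1=\mathcal O(t^4)$ requires the coefficients of $t^2$ and $t^3$ in $fq_1$ to vanish. These are two equations for the two coefficients of $q_1$. Their determinant is $(3(\partial_1^2f)^2-2\,\partial_1f\,\partial_1^3f)/12\ne0$. So $q_1=q_2=0$, and lemma \ref{lem:jets}(ii) applies.
\end{proof}

The hypotheses are stable under small $C^3$ perturbations. For $d=2$ they hold for the positive harmonic function $f=e^{x_1}\sin(x_2+\frac14)$. With this $f$, consider
\[
-\nabla\cdot(\psi_g^2\nabla w_g)+\frac1\eps(\Sig_0w)_g=\psi_gS_g,\qquad g=1,2 .
\]
This system has zero row sums and belongs to the class studied in \cite{LK}. Since $\Delta\psi_g=0$, the substitution $u=\Psi w$ turns it into \eqref{eq:pde} with the matrix \eqref{eq:mmatrix}. Thus rescaling the unknowns before discretizing is enough to produce a V-cycle condition number of at least $c\,h^{-3/2}/m$ at $\eps=h^6$.

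\subsection{Multigroup}
We now take any $p$ and $G$ and an equilibrium of Boltzmann type,
\begin{equation}\label{eq:boltz}
\psi_g(x)=e^{b_gx_1},\qquad b_1,\dots,b_G\in\mathbb R\text{ distinct}.
\end{equation}
Let $E(t)=\operatorname{diag}(e^{b_gt})$. Finding $q_y$ is Hermite's problem of simultaneous rational approximation of exponentials \cite{Ma}. We include the short dimension count that we need, which is a form of the classical apolarity argument, see \cite{GS}.

\begin{lem}\label{lem:hermite}
The inertial subspace \eqref{eq:boltz} has exact order
\[
k=p+1+\Bigl\lfloor\frac p{G-1}\Bigr\rfloor .
\]
\end{lem}

\begin{proof}
It suffices to consider polynomials $q$ in $t=x_1$ near $t=0$. The map $q\mapsto E(y_1)q(\cdot-y_1)$ carries them to any other point $y$, with uniform constants.

Let $n\ge0$ and $\nu=p+n$. We have $\Pi q=\mathcal O(t^{\nu+1})$ if and only if the functions $e^{-b_gt}q_g(t)$ have a common Taylor polynomial $\phi$ of degree at most $\nu$. In that case $q_g$ is the Taylor polynomial of order $\nu$ of $e^{b_gt}\phi$. So the solutions $q$ correspond to the polynomials $\phi$ with
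\begin{equation}\label{eq:pade}
\partial_t^{\,j}\bigl(e^{b_gt}\phi\bigr)(0)=0,\qquad p<j\le\nu,\quad g=1,\dots,G .
\end{equation}
Define $F(b)=\partial_t^\nu(e^{bt}\phi)(0)$. The map $\phi\mapsto F$ is a bijection of the polynomials of degree at most $\nu$, and the coefficient of $b^\nu$ is $\phi(0)$. Moreover,
\[
F^{(i)}(b)=\frac{\nu!}{(\nu-i)!}\,\partial_t^{\nu-i}\bigl(e^{bt}\phi\bigr)(0).
\]
Thus \eqref{eq:pade} says that $\prod_g(b-b_g)^n$ divides $F$. If $Gn>p+n$, this forces $q=0$. If $Gn\le p+n$, we can choose $F$ monic of degree $\nu$, and then $q(0)=\mathbf 1=\psi(0)$.

The value $n=\lfloor p/(G-1)\rfloor$ gives assumption \ref{ass:approx} with $s=k$. The next value of $n$ gives condition (ii) of lemma \ref{lem:jets}.
\end{proof}

Table \ref{tab:exp} lists the resulting orders for $p=1$, the degree used in the experiments of \cite{LK}. As $p$ grows, the worst-case order $h^{-2k/(k+1)}$ approaches the order $h^{-2}$ of the method without coarse levels.

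\begin{table}[ht]
\centering
\caption{Orders for \eqref{eq:boltz} with $p=1$. The entries for $C_V$ apply while they are below $h^{-2}$. The last column is a lower bound for $1/\lambda_1(\cM_L\cA_L)$ at $\eps=h^{2k}$, for admissible cycles with bounded $W$.}
\label{tab:exp}
\begin{tabular}{c|c|c|c|c|c}
groups & $k$ & $\sup_\eps C_V$ & $\max_h\Lambda$ & $\max_\eps\Lambda$ & linear cost\\
\hline
$G=2$ & $3$ & $(H/h)^6$ & $\eps^{-1/4}$ & $h^{-3/2}$ & $h^{-(6-d)/4}$\\
$G\ge3$ & $2$ & $(H/h)^4$ & $\eps^{-1/3}$ & $h^{-4/3}$ & $h^{-(4-d)/3}$
\end{tabular}
\end{table}

\subsection{The largest eigenvalue}
With noninherited forms, the largest eigenvalue of a V-cycle need not be bounded; see \cite{Wo} for cell-centered schemes. Theorem \ref{thm:vcycle} alone therefore gives no upper bound for the condition number. For a family covering both rows of table \ref{tab:exp}, we show that the missing factor is at most a small power of $1/h$.

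\begin{thm}\label{thm:cond}
Let $p=1$, and let $\Sig$ be given by \eqref{eq:mmatrix} and \eqref{eq:boltz} with $b_{G+1-g}=-b_g$. Let assumptions \ref{ass:local} and \ref{ass:smooth} hold. For $\sqrt\eps\le h\le H_\eps$ and all $m\ge1$, the V-cycle satisfies
\[
\Lambda/m\lesssim\cond(\cM_L\cA_L)\lesssim h^{-C/\sqrt m}\,\Lambda .
\]
\end{thm}

\begin{proof}
By theorem \ref{thm:vcycle} and lemmas \ref{lem:smoothers} and \ref{lem:hermite}, it remains to prove $\alpha_L\lesssim h^{-C/\sqrt m}$. Put $\tau_\ell=h_\ell+\sqrt\eps/h_\ell$, so that $\sum_{\ell=1}^L\tau_\ell\le3$. For $w\in V_{\ell-1}$ we construct $v\in V_\ell$ with
\begin{equation}\label{eq:transfer}
\|v\|_{\cA_\ell}\le(1+C\tau_\ell)\|w\|_{\cA_{\ell-1}},\qquad\|w-v\|_{\cD_\ell}\lesssim\|w\|_{\cA_{\ell-1}} .
\end{equation}

\emph{Step 1: averaging.} Using odd reflection, define
\[
\cJ_iw=\tfrac14\bigl(w(\cdot-h_\ell e_i)+2w+w(\cdot+h_\ell e_i)\bigr),\qquad\cJ=\cJ_1\cdots\cJ_d .
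\]
We claim that
\begin{equation}\label{eq:J}
a_\ell(\cJ w,\cJ w)\le a_{\ell-1}(w,w),\qquad\|w-\cJ w\|\lesssim h_\ell\|w\|_{\cA_{\ell-1}} .
\end{equation}
The second bound follows from \eqref{eq:shift}. For the first we pass to the torus, which multiplies both sides by $2^d$. There the form is a sum over $i$ of one-dimensional forms along $e_i$, integrated over the other variables. Each summand is nonnegative and invariant under shifts of the fine mesh. The operator $\cJ$ is the map $w\mapsto\frac12(w+w(\cdot-h_\ell e_i))$ followed by a convex combination of such shifts. So it suffices to treat this map in one dimension.

Let $u=\frac12(w+w(\cdot-h_\ell))$ and $z=\frac12(w-w(\cdot-h_\ell))$. The parallelogram law gives
\[
a_\ell(u,u)+a_\ell(z,z)=a_\ell(w,w)=a_{\ell-1}(w,w)+j_{\ell-1}(w,w).
\]
If $w$ jumps by $\sigma$ at the coarse node $\xi$, then $z$ jumps by $\sigma/2$ at $\xi$ and by $-\sigma/2$ at $\xi+h_\ell$. Hence $j_\ell(z,z)=j_{\ell-1}(w,w)$. Since $p=1$, the derivative of $z$ is constant on $(\xi,\xi+h_\ell)$ and zero on $(\xi+h_\ell,\xi+2h_\ell)$. The terms $\partial_nz\cdot[z]$ therefore cancel on each cell. Thus $a_\ell(z,z)\ge j_{\ell-1}(w,w)$, which proves \eqref{eq:J}.

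\emph{Step 2: following the kernel.} Let $P$ be the permutation matrix that reverses the order of the groups. It commutes with $\Sig_0$, and $PE(t)=E(-t)P$. Let $\widehat\cJ_1$ be defined like $\cJ_1$, except that functions are reflected across $x_1=0$ and $x_1=1$ with the factor $-P$ in place of $-1$. On the two eigenspaces of $P$ this is odd and even reflection. So $\widehat\cJ_1$ is an $L^2$ contraction that commutes with $\Sig_0$. Define
\[
y=\cJ_2\cdots\cJ_dw,\qquad v=\Psi\widehat\cJ_1\Psi^{-1}y,\qquad\Psi=E(x_1).
\]
Since $r(v)=\|\Sig_0\Psi^{-1}v\|^2$, we have $r(v)\le r(y)\le r(w)$. Also $a_\ell(y,y)\le a_\ell(w,w)\le3a_{\ell-1}(w,w)$. Explicitly,
\[
4v=E(h_\ell)\tilde y_-+2y+E(-h_\ell)\tilde y_+ .
\]
Here $\tilde y_\pm=y(\cdot\pm h_\ell e_1)$, where $y$ is reflected across $x_1=t\in\{0,1\}$ with the constant factor $-P_t$, $P_t=E(t)PE(-t)$. In particular, $v\in V_\ell$.

Let $y_\pm$ be the same shifts with odd reflection. They differ from $\tilde y_\pm$ only on the layer of cells next to $x_1=t$, by a reflected copy of $(I-P_t)y$. On this layer, $(I-P)=(I-P)\Sig_0$ gives
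\[
|(I-P_t)y|\lesssim|\Sig_0\Psi^{-1}y|+h_\ell|y| .
\]
Because of the boundary penalty, the $L^2$ norm of $y$ on the layer is $\mathcal O(h_\ell\,a_\ell(y,y)^{1/2})$. Hence $\|\tilde y_\pm-y_\pm\|\lesssim(\sqrt\eps+h_\ell^2)\|w\|_{\cA_{\ell-1}}$. Now
\begin{multline*}
4(v-\cJ w)=E(h_\ell)(\tilde y_--y_-)+E(-h_\ell)(\tilde y_+-y_+)\\
+(E(h_\ell)-I)(y_--y_+)+(E(h_\ell)+E(-h_\ell)-2I)y_+ .
\end{multline*}
By \eqref{eq:shift} and lemma \ref{lem:dg}(a), the last two terms have norm $\mathcal O(h_\ell^2\|w\|_{\cA_{\ell-1}})$. Therefore $\|v-\cJ w\|\lesssim h_\ell\tau_\ell\|w\|_{\cA_{\ell-1}}$. Together with the inverse inequality, \eqref{eq:J}, $r(v)\le r(w)$ and \eqref{eq:D}, this proves \eqref{eq:transfer}.

\emph{Step 3: recursion.} We proceed as in the theory of noninherited forms \cite{BPX}. For $g\in V_\ell$, the splitting $(g,w)=(g,v)+(g,w-v)$ and \eqref{eq:transfer} give
\[
\|\cQ_{\ell-1}g\|_{\cA_{\ell-1}^{-1}}\le(1+C\tau_\ell)\|g\|_{\cA_\ell^{-1}}+C\|g\|_{\cD_\ell^{-1}} .
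\]
Take $g=f'$. By assumption \ref{ass:smooth},
\[
\|f'\|_{\cD_\ell^{-1}}^2\lesssim\|f'\|_{\cB_\ell}^2\le\max_{0\le t\le\vartheta}t(1-t)^{2m}\,\|f\|_{\cA_\ell^{-1}}^2\lesssim\frac1m\|f\|_{\cA_\ell^{-1}}^2 .
\]
Consequently,
\[
\|\cQ_{\ell-1}f'\|_{\cA_{\ell-1}^{-1}}^2\le\|f'\|_{\cA_\ell^{-1}}^2+C(\tau_\ell+m^{-1/2})\|f\|_{\cA_\ell^{-1}}^2 .
\]
Now \eqref{eq:rec} yields $\alpha_\ell\le(1+C\tau_\ell+Cm^{-1/2})\,\alpha_{\ell-1}$. The product of these factors over $L=\log_2(1/h)$ levels is $\mathcal O(h^{-C/\sqrt m})$.
\end{proof}

\section{Conclusions}
Solving the full reaction system on every cell does not by itself make a multilevel method robust. The coarse spaces must also follow the inertial subspace. In the setting of section \ref{sec:model}, the bound $\mathcal O(H^2/h^2)$ extends from constant kernels to kernels spanned by an element of $\mathbb Q_p^G$, and to no other analytic ones. For kernels of exact order $k$, this order determines the worst two-level constant and the smallest eigenvalue of the V-cycle, and admissible cycles of linear cost cannot remove the loss.

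Our lower bounds concern eigenvalues and stationary iterations; we have not proved lower bounds for Krylov iteration counts. The upper bound on the V-cycle condition number is limited to the family of theorem \ref{thm:cond}. Rigidity is lost if the unknowns are transformed so that the kernel is constant, or if the reaction term is evaluated at only $(p+1)^d$ tensor product points per cell. The lower bounds do not apply to those discretizations, which are natural candidates for a robust method.

\end{document}
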